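# CAUSAL IMPLICIT BIAS OF WHITENED NETWORKS UNDER FEATURE-MEDIATED LINEAR SPURIOUS CORRELATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study neural networks trained under *feature-mediated linear* spurious correlations. The spurious features are $s=Ar+\xi$, where $r$ denotes the causal features, and the operator $A$ and the noise $\xi$ are drawn independently of $r$ and of the label. In this model, gradient descent can learn minority groups slowly and fail when the operator changes. We show that whitening the inputs removes both effects, without group labels and without knowing which directions are causal. For any architecture with a dense first layer, population gradient descent started from zero first-layer weights follows exactly the trajectory of an oracle that sees only $r$. If the noise is non-degenerate, every global minimiser of the weight-decayed risk, and every max-margin network, also puts zero weight on $s$. With $n$ samples, under margin, Lipschitz and sub-Gaussian assumptions, a global minimiser with $p$ parameters has error $\tilde O(\kappa^2p/n)$ simultaneously under all shifts of $s$ of size $\kappa$, however imbalanced the groups are. For linear heads and $\kappa\gtrsim\sqrt{\log n}$, this rate is minimax optimal up to logarithms. For smooth networks we also give finite-sample guarantees for local search, with polynomial cost when $r$ has fixed dimension. Finally, among compactly supported mechanisms, mixtures of affine maps are exactly those for which ignoring $s$ is optimal for every network and task.

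## 1 INTRODUCTION

A model that relies on spurious features can do well on average and badly on a minority group, or after a change of environment. The usual remedies reweight the groups or compare several environments. They need examples from the groups that they protect, and most need to know which examples these are.

Anonymous (2027) distinguish two sources of spurious correlation. A *label-mediated* feature is generated from the label. A *feature-mediated* one is generated from the causal features $r$, through an operator that depends on the group. For linear classifiers under the second mechanism, they find a regime in which a group of proportion $\varepsilon$ has error of order $1/(\varepsilon t)$ after training time $t$. They also show that a new operator at test time can leave an error that no amount of training removes.

This leaves a basic question. Can a learner find the causal predictor from the pooled training data alone, when the causal and spurious features are mixed by an unknown linear map and the predictor is a deep network?

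**This work.** We answer this question positively when the operator and the noise are independent of $r$ and the label. Under this mechanism, a network that uses $s$ acts as a random draw from a family of networks that do not. After whitening, these causal networks have the same average loss and a smaller average squared norm. Our contributions are as follows.

- **Exact invariance (Theorem 5.1).** For any network with a dense first layer, whitened population gradient descent from zero first-layer weights never uses $s$. With non-degenerate noise, neither does any global weight-decay or max-margin solution.
- **The rate under shift (Theorem 5.2).** Under margin, Lipschitz and tail assumptions, empirical minimisers have error $\tilde O(\kappa^2p/n)$ under every shift of size $\kappa$. The bound covers a minority group even if the sample contains none of its members. A lower bound for all learners matches it, up to logarithms, for linear heads.
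- **Training on samples (Theorem 5.3).** For smooth networks, gradient descent from small first-layer weights stays nearly causal at all times if the oracle's run converges to a strict local minimum. A variant needs no such hypothesis and is polynomial when $r$ has fixed dimension.
- **A converse (Theorem 5.4).** For every other compactly supported mechanism, some task and some network strictly prefer to use $s$.

## 2 PROBLEM SETUP

The learner observes a label $y$ and an input $x=M(r,s)\in\mathbb R^d$. Here $r\in\mathbb R^{d_r}$ is causal, $s\in\mathbb R^{d_s}$ is spurious, and $M$ is an unknown invertible matrix. The input may be raw data or a frozen representation. We assume that $\Sigma=\operatorname{Cov}(x)$ exists and is invertible.

**Definition 2.1 (Feature-mediated linear correlation).** *The features satisfy*
$$s=Ar+\xi,\qquad (A,\xi)\ \text{independent of}\ (r,y),\tag{1}$$
*where $A$ is a random matrix and $\xi$ a random vector, both square integrable. Let $\Gamma=\operatorname{Cov}(s-\mathbb E[s\mid r])$. The* noise level *is the largest $\sigma\in[0,1]$ such that $\operatorname{Cov}(A\,\mathbb Er+\xi)\succeq\sigma^2\Gamma$. We write $\tau=\frac34\sigma^2$.*

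The groups are the values of $A$. There may be any number of them, in any proportions. We have $\sigma>0$ whenever $\xi$ is independent of $A$ and has invertible covariance.

**Definition 2.2 (Whitened network).** *Let $z=(\Sigma^{-1/2}(x-\mathbb Ex),\,2)\in\mathbb R^{d+1}$. A network is*
$$f_\theta(x)=N_\vartheta(Wz),\qquad\theta=(W,\vartheta)\in\mathbb R^p,$$
*where the head $N_\vartheta$ contains everything after the first linear map. For a loss $\ell\ge0$ and weight decay $\lambda\ge0$, the objective is*
$$F(\theta)=\mathbb E\,\ell(f_\theta(x),y)+\tfrac\lambda2\|\theta\|^2.$$
*Given $n$ i.i.d. samples, $\hat F$ is defined in the same way, using the empirical mean, covariance and risk.*

The last column of $W$ carries the biases. We call $\theta$ *blank* if all other columns of $W$ vanish. The biases and the deeper layers of a blank parameter are arbitrary.

**Definition 2.3 (Causal network).** *Put*
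$$u=\big(\operatorname{Cov}(r)^{-1/2}(r-\mathbb Er),\,2\big),\qquad e=\Gamma^{-1/2}\big(s-\mathbb E[s\mid r]\big).$$
*Any first layer that is affine in $x$ can be written uniquely as $Uu+Ve$. We call $V$ its* spurious weight*, and we call the network* causal *if $V=0$. The* oracle objective *$F_0(U,\vartheta)$ is the objective of the same architecture with input $u$.*

A causal network has the same risk on every group, and its output is unaffected by any change of $s$. For binary labels, we measure approximate invariance by
$$\operatorname{Err}_\kappa(f)=\mathbb P\Big(\exists s':\ \|\Gamma^{-1/2}(s'-s)\|\le\kappa,\ \ y\,f(M(r,s'))\le0\Big).$$
This bounds the test error under every operator $A'$ with $\|\Gamma^{-1/2}(A'-A)r\|\le\kappa$ almost surely. It also covers nonlinear and adversarial shifts of that size.

## 3 RELATED WORKS

**Theoretical analyses of spurious correlations.** On separable data, gradient descent favours the max-margin direction for linear models (Soudry et al., 2018), and KKT points of the max-margin problem for homogeneous networks (Lyu & Li, 2020). Nagarajan et al. (2021), Hermann et al. (2024) and LaBonte & Muthukumar (2026) show how training comes to rely on spurious features. Our data model comes from Anonymous (2027). They treat two groups, and also allow the margins of $r$ to differ between groups and the noise to depend on $r$. Definition 2.1 excludes these two dependencies. Equal margins fall in their regime $\alpha<1$, where the $1/(\varepsilon t)$ law holds.

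**Group robustness and mitigation strategies.** Group DRO (Sagawa et al., 2020), balanced last-layer retraining (Kirichenko et al., 2023) and invariant risk minimisation (Arjovsky et al., 2019) use group or environment labels. Chatterji et al. (2022) show that, in nonparametric models, the attainable error is governed by the number of minority samples. Theorem 5.2 shows that the structure (1) removes this limit.

The proposal to whiten is not ours. Holstege et al. (2026) show that whitening can remove the preference of linear max-margin probes for high-variance directions, and they test it on spurious-correlation benchmarks. We prove exact invariance for nonlinear networks, identify the mechanisms for which it holds, and determine the rate under shift.

**Low-dimensional structure in the first layer.** Li & Duan (1989) showed that convex linear regression recovers an index direction when conditional means are linear. The proof of Theorem 5.1(i) is their argument applied to back-propagation. Mousavi-Hosseini et al. (2023) and Tsikouras et al. (2025) show that weight decay removes independent Gaussian nuisance inputs. The latter cover arbitrary smooth networks at all second-order stationary points, and interpret the effect as derandomisation. We use the same viewpoint. In our setting, $s$ need not be Gaussian and remains dependent on $r$ after whitening. The scale of $s$ then matters (Proposition 6.2). Algorithm 1 borrows the idea of a growing input subspace from multi-index learning (Diakonikolas et al., 2025).

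## 4 FEATURE-MEDIATED LINEAR CORRELATIONS IN PRACTICE

Definition 2.1 describes a derived score or a second measurement of $r$ whose calibration depends on a site or device, provided that the site is unrelated to the case being measured.

It also covers many nonlinear mechanisms. Suppose that $r$ is a linear code for a discrete concept, so that it takes affinely independent values $r_1,\dots,r_k$ with probabilities $p_j$. Assume only that $s$ is independent of $y$ given $r$. Draw independent $S_j\sim\operatorname{Law}(s\mid r=r_j)$, and let $r\mapsto Ar+\xi$ be the affine map sending each $r_j$ to $S_j$. This reproduces the law of $(r,s,y)$, and
$$\operatorname{Cov}(A\,\mathbb Er+\xi)=\sum_jp_j^2\operatorname{Cov}(S_j)\succeq\big(\min_jp_j\big)\Gamma.$$
Thus *every* mechanism mediated by a linearly encoded discrete concept satisfies Definition 2.1, with $\sigma^2\ge\min_jp_j$. An example is a background colour determined by the digit class, in a representation that encodes the digit linearly.

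## 5 MAIN RESULTS

Theorems 5.1–5.3 assume Definition 2.1. The first concerns the population objective and allows any head, loss and label space.

**Theorem 5.1 (Exact invariance).**

*(i) Run gradient descent on $F$ from a blank parameter, with any step sizes and any $\lambda\ge0$. Every iterate is causal, and the trajectory coincides with that of gradient descent on $F_0$. Here the gradient means the expected back-propagated gradient, assumed to exist, so ReLU networks are included.*

*(ii) For every $\theta$ with $F(\theta)<\infty$,*
$$F(\theta)-\inf F\ \ge\ \tfrac{\lambda\tau}{2}\|V\|^2,\qquad\text{and}\qquad\inf F=\inf F_0.$$
*In particular, if $\lambda,\sigma>0$, every global minimiser is causal.*

*(iii) If $\sigma>0$ and $y\in\{\pm1\}$, every solution of the max-margin problem*
$$\min\|\theta\|^2\quad\text{s.t.}\quad\mathbb P(yf_\theta(x)\ge1)=1$$
*is causal.*

For the statistical rate, take $y\in\{\pm1\}$ and the logistic loss $\log(1+e^{-yf})$. We assume the following, for some $K,\Lambda,R\ge1$.

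- **(A1) Tails.** For all unit vectors $v,v'$, we have $\mathbb Ee^{(v\cdot u)^2/K^2}\le2$ and, almost surely, $\mathbb E[\exp((v'\cdot e)^2/K^2)\mid r]\le2$.
- **(A2) Lipschitz head.** For $\|\vartheta\|,\|\vartheta'\|\le2R$,
$$|N_\vartheta(a)-N_{\vartheta'}(a')|\le\Lambda\|a-a'\|+\Lambda(1+\|a\|)\|\vartheta-\vartheta'\|.$$
- **(A3) Margin.** Some $\theta^*$ with $\|\theta^*\|\le R$ has $yf_{\theta^*}(x)\ge\log n$ almost surely.

For a homogeneous ReLU network of fixed depth with normalised margin $\gamma\le1$, one can take $\Lambda R=O(\gamma^{-1}\log n)$. The linear head is $N(a)=a$, with $\Lambda=1$ and $p=d+1$.

**Theorem 5.2 (Error under worst-case shift).** *Let $n\ge3$. There are absolute constants $C_0,C,c>0$ such that the following hold.*

*(i) Assume (A1)–(A3), $\sigma>0$ and $\kappa\ge1$. Set*
$$\mathcal E=\Big(\frac{\Lambda RK}{\sigma}\Big)^4\,\frac{\kappa^2p\,\log^2n\,\log(n\Lambda RK)}{n},\qquad\lambda=\frac{C_0\mathcal E}{R^2}.$$
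*With probability at least $1-1/n$, every global minimiser of $\hat F$ has $\operatorname{Err}_\kappa\le C\mathcal E$.*

*(ii) Let $d\ge10$ and $\kappa\ge C\sqrt{\log n}$. For every learning algorithm, there is a distribution of the form (1) on which, with probability at least $3/4$, its output has*
$$\operatorname{Err}_\kappa\ \ge\ c\min\Big\{1,\ \frac{\kappa^2d}{n\log^2n}\Big\}.$$
*This distribution has $\sigma=1$ and satisfies (A1)–(A3) for the linear head, with $K\le C\sqrt{\log n}$ and $R=3\log n$.*

For the linear head, $\hat F$ is strongly convex, so gradient descent finds the minimiser in (i). For nonconvex models we give two further guarantees, under the following assumption.

- **(A4) Smoothness.** The input $z$ is bounded. The per-sample loss is $C^3$ in $\theta$, and it and its first three derivatives are bounded on bounded sets, uniformly in $(z,y)$.

The second guarantee concerns a variant of gradient descent that admits input directions one at a time. For a subspace $S\subseteq\mathbb R^{d+1}$, let $P_S$ project each row of $W$ onto $S$ and leave $\vartheta$ unchanged.

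**Algorithm 1** (tolerance $\omega$, smoothness bound $\beta$). Start from a blank $\theta$, with $S$ spanned by the constant coordinate. Repeat the following steps.

1. If $\|\nabla\hat F(\theta)\|>\omega$, let $D$ be the normalised gradient. Otherwise, if the smallest eigenvalue of $\nabla^2\hat F(\theta)$ is below $-\omega$, let $D$ be a corresponding unit eigenvector. Otherwise stop.
2. If $\|D-P_SD\|>\omega/(4\beta)$, enlarge $S$ by the longest row of $D-P_SD$. Otherwise move to whichever of $\theta\pm\frac{\omega}{2\beta}P_SD$ has the smaller value of $\hat F$.

**Theorem 5.3 (Training on samples).** *Assume (A4), $\sigma>0$ and $0<\lambda\le1$. Let $\theta^0$ be blank.*

*(i) Suppose that gradient descent on $F_0$ from $\theta^0$, with step $h$, converges to a strict local minimiser $\theta^\infty$ of $F_0$, and that $h\|\nabla^2F(\theta^\infty)\|_{\rm op}<1$. There are problem-dependent constants $c',C'>0$ such that, for $n\ge C'$, the following holds with probability at least $1-1/n$. Gradient descent on $\hat F$ with step $h$, from any point at distance $\Delta\le c'$ from $\theta^0$, has spurious weights*
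$$\|V_t\|\le C'\Big(\Delta\,e^{-h\lambda\tau t/2}+\sqrt{\log n/n}\Big)\qquad\text{for all }t\ge0.$$

*(ii) Choose $R\ge1$ such that $\ell(f_{\theta^0}(x),y)+\frac\lambda2\|\theta^0\|^2\le\frac\lambda2R^2$ almost surely. Let $B\ge R$ bound all quantities in (A4) on $\|\theta\|\le4R$. Take $\beta=9B$, $0<\omega\le\lambda\tau/2$ and*
$$n\ge(pB/\omega)^{Cd_r},$$
*where $C$ is an absolute constant. With probability at least $1-1/n$, Algorithm 1 stops within $d+CB^4/\omega^3$ iterations. Its output has $\|V\|\le\omega$, and lies within $\omega$ of a causal parameter at which $\|\nabla F_0\|\le2\omega$ and $\nabla^2F_0\succeq-2\omega I$.*

Our last result shows that Definition 2.1 is necessary for a guarantee covering all networks.

**Theorem 5.4 (Converse).** *Let $(r,s)$ have compact support and invertible covariance. The following are equivalent.*

*(a) $(r,s)$ has the law of $(r,Ar+\xi)$ for some $(A,\xi)$ independent of $r$.*

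*(b) For every finite-valued label that is a function of $r$, every fixed continuous head and every $\lambda>0$, the infimum of the cross-entropy objective $F$ is unchanged when the first layer is restricted to affine functions of $r$.*

The four theorems are proved in Appendices B–E.

**Role of each assumption.** Independence in (1) turns a non-causal network into a mixture of causal ones. Whitening makes the mixture no more expensive than the original network. Noise makes it strictly cheaper: at $a=1$ in Proposition 6.2, where $\sigma=0$, causal and non-causal solutions tie. The constant $2$ in $z$ makes a bias cheaper than a weight of the same effect, and any constant above $1$ would serve. Assumptions (A1)–(A4) are used only for the finite-sample results.

## 6 EXAMPLES

Two exactly solvable examples show that balancing the groups cannot replace whitening.

**Reweighting a linear classifier.** Start gradient descent at zero on unwhitened inputs $(r,s)$, with the logistic loss and arbitrary non-negative, time-varying sample weights. Every iterate has the form $w=\int y\,(r,s)\,d\nu$ for a finite non-negative measure $\nu$ on the training support.

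**Proposition 6.1.** *Suppose that $\|r\|,\|s\|,\|\xi\|\le K$, and that $y\,v\cdot r\ge1$ and $y\,v'\cdot s\ge1$ almost surely, for some vectors $v,v'$. Under the test operator $A'=-3K^2v'v^\top$, every such $w\ne0$ misclassifies every point.*

*Proof.* Let $|\nu|$ be the total mass. Then $\|w_r\|,\|w_s\|\le K|\nu|$ and $v'\cdot w_s\ge|\nu|$. Hence $y\,w\cdot(r,A'r+\xi)\le2K^2|\nu|-3K^2|\nu|<0$. □

The hypothesis holds, for instance, when $r=y$, $A\in\{2,3\}$ and $|\xi|\le1$.

**A network on perfectly balanced data.** Let $r$ be centred with identity covariance. Suppose that $(r,y)$ and $(-r,y)$ have the same law, as in XOR. Let $s=\pm ar$ with an independent uniform sign, so that $s$ is uncorrelated with both $r$ and $y$. Feed $(r,s,2)$ to the network without whitening.

**Proposition 6.2.** *Fix any head and $\lambda>0$. If $0<a<1$, every global minimiser is causal. If $a>1$, no global minimiser with a non-constant first layer is causal.*

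*Proof.* Identity (3) below holds with $e=s$ and $T=\pm a(I,0)$. Its last term is $\frac\lambda2(1-a^2)\|V\|^2$, which settles the case $a<1$. Next, $(s/a,y)$ has the law of $(r,y)$. Replacing a first layer $U_rr+b$ by $U_rs/a+b$ therefore preserves the risk. For $a>1$ it lowers the norm. □

In the notation of Anonymous (2027), this example has coupling $\mu=-a^2$. The transition occurs at $\mu=-1$, the boundary of the range that they analyse.

## 7 DISCUSSION

**Does the group proportion still matter?** Take two groups, bounded $r$, and bounded noise independent of the group, with covariance $\Omega\succ0$. Then
$$\Omega\preceq\Gamma\preceq\Omega+(A_{\min}-A_{\rm maj})\,\mathbb E[rr^\top]\,(A_{\min}-A_{\rm maj})^\top.$$
Hence $K$ and $1/\sigma$ are bounded uniformly in the minority proportion $\varepsilon$. So is the size $\kappa$ of the shift that moves every point into the minority group. If a causal network satisfies (A3), Theorem 5.2 therefore gives minority error $\tilde O(p/n)$ uniformly in $\varepsilon$, including $\varepsilon\ll1/n$.

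**Where does the information come from?** The noise makes $s$ vary while $r$ is held fixed, and a predictor that reads $s$ inherits this variation. The whitened norm of a weight vector is the standard deviation of its pre-activation, so weight decay charges for the variation in full. The Euclidean norm on raw inputs can undercharge it.

**Batch normalisation.** A batch-normalised unit with gain $g$ and offset $b$ has pre-activation variance $g^2$. Penalising $g^2+b^2/4$, and not the normalised weights, gives the same population minimisation problem as Definition 2.2. Theorem 5.1(ii) thus applies to such networks on unwhitened inputs. The link between batch normalisation and whitening appears in Ergen et al. (2022).

## 8 CONCLUSION AND LIMITATIONS

When spurious features arise from the causal ones through an independent random affine map, whitening makes the causal network the preferred one. This holds for any architecture with a dense first layer and needs no group labels.

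**Limitations.** First, independence in (1) is essential to our proofs. We do not treat groups with different laws of $r$, or general label-mediated correlations. Second, Theorem 5.2(i) concerns global minimisers, and we prove nothing about nonconvex gradient descent from large random first-layer weights. Third, matching the oracle's local search does not ensure low loss, since a blank start can be stationary on tasks such as parity. Fourth, the sample bound for Algorithm 1 is exponential in $d_r$. Finally, empirical whitening requires $n>d$, and we report no experiments.

# APPENDIX

## A NOTATIONS

Matrix norms are Frobenius norms unless marked "op". The letters $C,c$ denote absolute constants that may change from line to line.

Without its constant coordinate, $(u,e)$ is a centred, invertible affine function of $x$ with identity covariance. It therefore equals $\Sigma^{-1/2}(x-\mathbb Ex)$ up to an orthogonal map. Our objectives and algorithms are equivariant under such maps, so we take $z=(u,e)$ and $W=(U,V)$.

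Let $\hat m$ and $\hat C$ be the empirical mean and covariance of the non-constant coordinates of $z$. Up to another orthogonal map of these coordinates, the empirically whitened input is $Jz$. With the constant coordinate listed last,
$$J=\begin{pmatrix}\hat C^{-1/2}&-\frac12\hat C^{-1/2}\hat m\\0&1\end{pmatrix}.$$
Write $\hat L(W,\vartheta)=\frac1n\sum_i\ell(N_\vartheta(Wz_i),y_i)$. Then $\hat F(\theta)=\hat L(WJ,\vartheta)+\frac\lambda2\|\theta\|^2$, and the spurious weight of a network trained on $\hat F$ is the $e$-block of $WJ$.

## B PROOF OF THEOREM 5.1

### B.1 Auxiliary Results

**Lemma B.1 (Whitening gives a contraction).** *We have $e=Tu$ for a random matrix $T$, independent of $(r,y)$, with*
$$\mathbb ET=0,\qquad\mathbb ETT^\top\preceq(1-\tau)I.\tag{2}$$

*Proof.* Let $\xi'=A\,\mathbb Er+\xi$. Then $s-\mathbb E[s\mid r]=(A-\mathbb EA)(r-\mathbb Er)+\xi'-\mathbb E\xi'$. So $e=Tu$ for the centred matrix
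$$T=\Gamma^{-1/2}\Big((A-\mathbb EA)\operatorname{Cov}(r)^{1/2},\ \tfrac12(\xi'-\mathbb E\xi')\Big).$$
Independence and $\mathbb Euu^\top=\operatorname{diag}(I,4)$ give
$$I=\mathbb Eee^\top=\mathbb ETT^\top+\tfrac34\Gamma^{-1/2}\operatorname{Cov}(\xi')\Gamma^{-1/2}\succeq\mathbb ETT^\top+\tau I.\qquad□$$

For $\theta=(U,V,\vartheta)$, define its *causal replica* $\theta_T=(U+VT,0,\vartheta)$.

**Lemma B.2 (Replica identity).** *For every $\theta$,*
$$F(\theta)=\mathbb E_TF_0(U+VT,\vartheta)+\tfrac\lambda2\big(\|V\|^2-\mathbb E\|VT\|^2\big),\tag{3}$$
*and $\|V\|^2-\mathbb E\|VT\|^2=\|\theta\|^2-\mathbb E\|\theta_T\|^2\ge\tau\|V\|^2$.*

*Proof.* We have $Wz=(U+VT)u$, with $T$ independent of $(u,y)$. By Tonelli's theorem, the risk of $\theta$ is the average risk of $\theta_T$. Since $\mathbb ET=0$, we have $\mathbb E\|U+VT\|^2=\|U\|^2+\mathbb E\|VT\|^2$. The inequality follows from (2). □

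**Lemma B.3 (Curvature gap).** *Assume (A4). At a causal parameter, $\nabla_VF=0$, and $\nabla^2F$ is block diagonal with blocks $\nabla^2F_0$ and $\nabla^2_{VV}F$. If $\nu_0$ is the smallest eigenvalue of $\nabla^2F_0$ there, then*
$$\nabla^2_{VV}F\succeq\big(\lambda\tau+\min\{\nu_0,0\}\big)I.$$

*Proof.* At $V=0$, the derivatives of the loss with respect to the pre-activation depend only on $(u,y)$. Since $e=Tu$ with $T$ centred and independent of $(u,y)$, we get $\nabla_VF(U,0,\vartheta)=0$ for all $(U,\vartheta)$. The mixed second derivatives therefore vanish. Independence also gives
$$\nabla^2_{VV}F[V,V]=\mathbb E\,\nabla^2_{UU}F_0[VT,VT]+\lambda\big(\|V\|^2-\mathbb E\|VT\|^2\big).$$
Now apply (2). □

### B.2 Conclusion of the Proof

*(i)* The per-sample gradient in $W$ is $gz^\top$, where $g$ is the back-propagated vector. If $V=0$, then $g$ is a function of $(u,y)$. As $\mathbb E[e\mid u,y]=0$, we get $\mathbb E[ge^\top]=0$. Thus $V$ remains zero, and the other blocks receive the oracle's update. Induction on the step proves the claim.

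*(ii)* Lemma B.2 gives $F(\theta)\ge\inf F_0+\frac{\lambda\tau}2\|V\|^2$. Since $F_0$ is a restriction of $F$, the two infima agree.

*(iii)* If $\theta$ is feasible, then by Fubini's theorem so is $\theta_T$ for almost every $T$. Since $\mathbb E\|\theta_T\|^2\le\|\theta\|^2-\tau\|V\|^2$, optimality forces $V=0$. □

## C PROOF OF THEOREM 5.2

We compare the empirical minimiser with its own replicas. The sampling error in this comparison shrinks with both $\|V\|$ and the loss, which produces the fast rate.

### C.1 Concentration

Put $\delta=p\log(n\Lambda RK)/n$. We may assume $\delta\le1$, so that $d\le p\le n$. With $T$ independent of the sample, define
$$\tilde L(\theta)=\mathbb E_T\hat L(\theta_T)=\frac1n\sum_i\mathbb E\big[\ell(f_\theta(x_i),y_i)\mid r_i,y_i\big].$$

**Lemma C.1.** *With probability at least $1-1/(2n)$, the following hold for all $\|\theta\|\le2R$, where $b=\Lambda K\|V\|\log n$:*
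$$\tilde L(\theta)-\hat L(\theta)\le C\Big(b\sqrt{\delta(\hat L(\theta)+\delta)}+b^2\delta+n^{-2}\Big),\tag{4}$$
$$\mathbb P(yf_\theta(x)\le1)\le C(\hat L(\theta)+\delta).\tag{5}$$

*Proof.* *(a) A fixed parameter.* If $V=0$, then $\tilde L=\hat L$. Otherwise condition on all $(r_i,y_i)$. Let $X$ be the loss of one sample, and let $X'$ be its loss after $e$ is replaced by a conditionally independent copy $e'$. Set $Y=\Lambda\|V(e-e')\|$.

As a function of the margin, the logistic loss is monotone and satisfies $|\ell'|\le\min\{1,\ell\}$. Hence
$$|X-X'|\le Y,\qquad(X-X')^2\le Y^2(X+X').$$
By (A1), the singular value decomposition of $V$ and Jensen's inequality,
$$\mathbb E\exp\big(Y^2/(2\Lambda K\|V\|)^2\big)\le2.$$
For $0<t\le1/b$, this gives $\mathbb E[Y^2e^{tY}\mathbf 1_{Y>8b}]\le Cb^2n^{-2}$. Symmetrising and splitting at $Y=8b$, we obtain
$$\begin{aligned}\mathbb Ee^{t(\mathbb EX-X)}&\le\mathbb E\cosh\big(t(X-X')\big)\le1+\tfrac{t^2}2\mathbb E\big[(X-X')^2e^{tY}\big]\\&\le\exp\big(Ct^2b^2(\mathbb EX+n^{-2})\big).\end{aligned}$$
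Apply Chernoff's bound with $t=b^{-1}\sqrt{\delta/(\tilde L+\delta)}$. Outside an event of probability $e^{-(C_1-C)n\delta}$,
$$\tilde L-\hat L\le C_1b\sqrt{\delta(\tilde L+\delta)}.$$
Solving this inequality gives $\tilde L-\hat L\le2C_1b\sqrt{\delta(\hat L+\delta)}+C_1^2b^2\delta$.

Let $\hat{\mathbb P}$ be the empirical distribution. Outside an event of probability $e^{-cC_1n\delta}$, the multiplicative Chernoff bound also gives
$$\mathbb P(yf_\theta\le2)\le2\hat{\mathbb P}(yf_\theta\le2)+C_1\delta.$$

*(b) All parameters.* By (A2), $|f_\theta(x)-f_{\theta'}(x)|\le C\Lambda R\|z\|\,\|\theta-\theta'\|$ on the ball. By (A1), $\mathbb P(\|z\|>CKn)\le n^{-4}$ and $\mathbb E[\|e\|\mid r]\le CK\sqrt d$.

Take a net of the ball with mesh $(n\Lambda RK)^{-C_2}$, for a large constant $C_2$. It has at most $e^{CC_2n\delta}$ points, so for large $C_1$ both bounds of (a) hold on the whole net. On the event $\max_i\|z_i\|\le CKn$, passing to the nearest net point $\theta'$ changes each side of (4) by at most $Cn^{-2}$. This proves (4). Finally,
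$$\mathbb P(yf_\theta\le1)\le\mathbb P(yf_{\theta'}\le2)+n^{-4}\le2\hat{\mathbb P}(yf_\theta\le3)+C\delta,$$
and $\hat{\mathbb P}(yf_\theta\le3)\le\hat L(\theta)/\log(1+e^{-3})$. This proves (5). □

### C.2 The Upper Bound

We may assume $\lambda R^2=C_0\mathcal E\le1$, since otherwise the claim is trivial. Substitute $W\leftarrow WJ$. The objective becomes
$$\hat F(\theta)=\hat L(\theta)+\tfrac\lambda2\big(\operatorname{tr}(WGW^\top)+\|\vartheta\|^2\big),\qquad G=J^{-1}J^{-\top}.$$
For isotropic $CK$-sub-Gaussian vectors and $d\le n$, both $\|\hat m\|$ and $\|\hat C-I\|_{\rm op}$ are at most $CK^2\sqrt{(d+\log n)/n}$ with probability $1-1/(2n)$ (Vershynin, 2018, Section 4.6). Hence
$$\eta:=\|G-I\|_{\rm op}\le CK^2\sqrt\delta\le\frac{C\sigma^2}{\sqrt{C_0}\,\kappa\Lambda R}.\tag{6}$$
For large $C_0$, this gives $\eta\le\tau/4$.

Let $\theta$ be a minimiser. By (A3),
$$\hat F(\theta)\le\hat F(\theta^*)\le\tfrac1n+\tfrac\lambda2(1+\eta)R^2\le\lambda R^2.$$
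Therefore $\|\theta\|\le2R$ and $\hat L(\theta)+\delta\le2\lambda R^2$.

Next, by (2), the first-layer penalty of $\theta$ exceeds the average penalty of its replicas by $\lambda/2$ times
$$\begin{aligned}&2\operatorname{tr}(UG_{ue}V^\top)+\operatorname{tr}(VG_{ee}V^\top)-\mathbb E\operatorname{tr}(VTG_{uu}T^\top V^\top)\\&\qquad\ge(\tau-2\eta)\|V\|^2-4\eta R\|V\|.\end{aligned}$$
Minimality gives $\hat F(\theta)\le\mathbb E_T\hat F(\theta_T)$. Combining this with (4),
$$\tfrac{\lambda\tau}4\|V\|^2\le2\lambda\eta R\|V\|+C\big(bR\sqrt{\lambda\delta}+b^2\delta+n^{-2}\big).$$
Suppose that $\|V\|>1/(\kappa\Lambda)$. Dividing by $\lambda\sigma^2\|V\|^2$ gives
$$1\le C\left(\frac{\eta R\kappa\Lambda}{\sigma^2}+\frac{\kappa\Lambda^2KR\log n}{\sigma^2}\sqrt{\frac\delta\lambda}+\frac{\Lambda^2K^2\delta\log^2n}{\lambda\sigma^2}+\frac{\kappa^2\Lambda^2}{\lambda\sigma^2n^2}\right).$$
By (6) and the definition of $\lambda$, the right side is at most $C/\sqrt{C_0}$. This is a contradiction for large $C_0$.

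Thus $\kappa\Lambda\|V\|\le1$. A shift of size $\kappa$ leaves $u$ fixed and moves $e$ by at most $\kappa$, so it changes the output by at most $1$. By (5),
$$\operatorname{Err}_\kappa(f_\theta)\le\mathbb P(yf_\theta(x)\le1)\le C\lambda R^2=CC_0\mathcal E.\qquad□$$

### C.3 The Lower Bound

Set
$$\rho=\sqrt{8\log(200n)},\qquad\phi=\frac{2\rho}\kappa\le\frac12,\qquad\pi=\min\Big\{\frac12,\ \frac{\kappa^2d}{400n\rho^4}\Big\}.$$

*(a) The distributions.* Fix a unit vector $v\in\mathbb R^{d-1}$. Draw independently a uniform label $y$, a variable $q\sim\operatorname{Bernoulli}(\pi)$, and $g\sim\mathcal N(0,I_{d-1})$ conditioned on $|v\cdot g|\le\rho/2$. The conditioning removes mass at most $1/(100n)$. Let
$$x=\big((1-q)y,\ q\rho yv+g\big),\qquad r=\big((1-q)y,\ q\rho y+v\cdot g\big).$$
Let $s$ be the component of $g$ in $v^\perp$. It is standard Gaussian and independent of $(r,y)$. So (1) holds with $A=0$, $\Gamma=I$ and $\sigma=1$.

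We have $\operatorname{Cov}(r)\succeq I/2$ and $\|r\|\le2\rho$, which gives (A1) with $K\le C\rho$. The variable $r_1+r_2/\rho$ is centred, and $y(r_1+r_2/\rho)\in[\frac12,\frac32]$. Multiplying it by $2\log n$ gives (A3) with $R=3\log n$.

*(b) The direction is hard to estimate.* Choose a $\frac12$-separated set $\{a_j\}$ of $2^{d-2}$ points in the unit ball of $\mathbb R^{d-2}$. Put
$$v_j=\Big(2\phi a_j,\ \sqrt{1-4\phi^2\|a_j\|^2}\Big),\qquad v_0=(0,1).$$
Then $\|v_j-v_k\|\ge\phi$ for distinct $j,k\ge1$, and $\|v_j-v_0\|^2\le8\phi^2$.

Without the conditioning on $g$, the Kullback–Leibler divergence between the $n$-sample laws for $v_j$ and $v_0$ is at most $4n\pi\rho^2\phi^2\le d/25$. By Fano's inequality, any procedure identifies a uniformly random $j$ with probability at most
$$\frac{d/25+\log2}{(d-2)\log2}<0.2.$$
Restoring the conditioning raises this by at most $0.01$.

*(c) A robust classifier identifies the direction.* For $j\ne k$, let $o=2\rho(v_j-v_k)/\|v_j-v_k\|^2$. Then $o\cdot v_j=\rho$, $o\cdot v_k=-\rho$ and $\|o\|\le\kappa$.

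Under $v_j$, translation by $o-\rho v_j\in v_j^\perp$ is an admissible shift. It sends the points with $q=1,y=1$ to $(0,o+g)$. Under $v_k$, translation by $o+\rho v_k$ is admissible and sends the points with $q=1,y=-1$ to $(0,o+g)$.

These two clusters have opposite labels, and each has mass $\pi/2$. The law of each is within $0.01$ in total variation of the same Gaussian. So the values of $\operatorname{Err}_\kappa$ of any classifier under $v_j$ and $v_k$ sum to at least $0.49\pi$.

A classifier therefore has $\operatorname{Err}_\kappa<\pi/5$ for at most one index. By (b), there is a $j$ under which the learner achieves this with probability below $1/4$. □

## D PROOF OF THEOREM 5.3

Here we use the original parametrisation $\hat F(\theta)=\hat L(WJ,\vartheta)+\frac\lambda2\|\theta\|^2$, and $V$ denotes the $e$-block of $W$. It differs from the true spurious weight by at most $\|J-I\|_{\rm op}\|W\|$.

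**Lemma D.1.** *Let $B\ge R\ge1$ bound the quantities in (A4) on $\|\theta\|\le4R$. Put $\zeta=(pB)^C\sqrt{\log n/n}$, and suppose $\zeta\le1$. With probability at least $1-1/n$, we have $\|J-I\|_{\rm op}\le\zeta$, and the following hold on $\|\theta\|\le2R$:*

- *$\hat F-F$ and its first two derivatives are bounded by $\zeta$;*
- *the second and third derivatives of $F$ and $\hat F$ are bounded by $9B$.*

*Proof.* Apply Hoeffding's inequality to the entries of $z$ and $zz^\top$. Apply it also to the loss and to the entries of its first two derivatives, at each point of a $1/n$-net of the ball of radius $4R$. The derivative bounds extend these estimates to the whole ball. By the chain rule, replacing $W$ by $WJ$ changes $\hat L$ and its first two derivatives by at most $CBR\|J-I\|_{\rm op}$. The last claim uses $\|J\|_{\rm op}\le2$ and $\lambda\le1$. □

### D.1 Gradient Descent

Apply Lemma D.1 on a ball containing a neighbourhood of the oracle's trajectory. At $\theta^\infty$ we have $\nabla^2F_0\succeq0$, so Lemma B.3 gives $\nabla^2_{VV}F\succeq\lambda\tau I$.

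Choose a closed ball $\mathcal B$ of radius $3\varrho$ around $\theta^\infty$ on which $\nabla^2_{VV}F\succeq\frac{\lambda\tau}2I$ and $h\|\nabla^2F\|_{\rm op}<1$. Take it small enough that $\theta^\infty$ is the only minimiser of $F_0$ among its causal points. On $\mathcal B$,
$$F(U,V,\vartheta)\ge F_0(U,\vartheta)+\tfrac{\lambda\tau}4\|V\|^2.$$
Hence, for some $a>0$, we have $F\ge F(\theta^\infty)+3a$ on the shell $\varrho\le\|\theta-\theta^\infty\|\le3\varrho$. Define
$$\mathcal U=\{\theta:\ \|\theta-\theta^\infty\|<\varrho,\ \hat F(\theta)<F(\theta^\infty)+2a\}.$$
For small $\zeta$, a gradient step from $\mathcal U$ has length at most $\varrho+h\zeta\le2\varrho$. It stays in $\mathcal B$, so it does not increase $\hat F$. It therefore cannot land in the shell, and $\mathcal U$ is forward invariant.

At some time $t_0$, the oracle's iterate is within $\varrho/2$ of $\theta^\infty$ and has objective below $F(\theta^\infty)+a$. Since the update map is locally Lipschitz, the two runs stay within $C'(\Delta+\zeta)$ of each other up to time $t_0$. For small $\Delta$ and $\zeta$, the empirical run is then in $\mathcal U$ at time $t_0$.

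On $\mathcal B$ we have $\nabla_VF(\theta)=\bar HV$, where
$$\bar H=\int_0^1\nabla^2_{VV}F(U,\alpha V,\vartheta)\,d\alpha,\qquad\tfrac{\lambda\tau}2I\preceq\bar H\preceq\tfrac1hI.$$
Thus $\|V_{t+1}\|\le(1-h\lambda\tau/2)\|V_t\|+h\zeta$ for $t\ge t_0$. Iterating this recurrence proves (i). □

### D.2 Algorithm 1

*(a) Termination.* Suppose that the algorithm moves, so that $\|D-P_SD\|\le\omega/(4\beta)$.

If $D$ is the normalised gradient, then $\nabla\hat F\cdot P_SD\ge\omega/2$, and $\hat F$ decreases by at least $\omega^2/(8\beta)$. If $D$ is an eigenvector, then $\nabla^2\hat F[P_SD,P_SD]\le-\omega/2$. Taylor's formula with the better sign gives a decrease of at least
$$\frac{\omega^3}{16\beta^2}-\frac{\omega^3}{48\beta^2}=\frac{\omega^3}{24\beta^2}.$$
By induction, all iterates have $\hat F\le\lambda R^2/2$, and hence $\|\theta\|\le R$. There are at most $CB^4/\omega^3$ moves and at most $d$ enlargements.

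*(b) Each direction is nearly causal.* Let $\Pi_e$ project onto the $e$-coordinates, and put
$$\psi=\max\{\|\Pi_ew\|:\ w\in S,\ \|w\|=1\}.$$
Initially $\psi=0$. The rows of $W$ lie in $S$, so $\|V\|\le R\psi$. Let $\theta^c=(U,0,\vartheta)$ and $\chi=\beta R(\psi+\zeta)$. The gradient and Hessian of $\hat F$ at $\theta$ are within $\chi$ of those of $F$ at $\theta^c$.

We claim that the $V$-block of $D$ satisfies $\|D_V\|\le\chi/\omega$. For the normalised gradient, this follows from $\nabla_VF(\theta^c)=0$.

For an eigenvector, let $\hat\nu<0$ be its eigenvalue. Let $H=\nabla^2F(\theta^c)$, and let $\nu_0$ be as in Lemma B.3. Since $\hat\nu$ is the smallest eigenvalue, $\hat\nu\le\min\{\nu_0,0\}+\chi$. Since $H$ is block diagonal,
$$(H_{VV}-\hat\nu I)D_V=\big((H-\nabla^2\hat F(\theta))D\big)_V.$$
Lemma B.3 now gives $(\lambda\tau-\chi)\|D_V\|\le\chi$. As $\|D_V\|\le1$, we conclude that $\|D_V\|\le2\chi/(\lambda\tau)\le\chi/\omega$.

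*(c) There are few enlargements.* A row added to $S$ is orthogonal to $S$ and has norm at least $\omega/(4\beta\sqrt p)$. By (b), its $e$-component has norm at most $\chi/\omega+\psi\le2\chi/\omega$. Each enlargement therefore multiplies $\psi+\zeta$ by at most
$$Q=9\beta^2R\sqrt p/\omega^2.$$
The assumed sample size ensures $\zeta\le\frac12Q^{-d_r-1}$. After $d_r+1$ enlargements we would have $\psi\le\frac12$ and $\dim S=d_r+2$. This is impossible: $u$ has only $d_r+1$ coordinates, so such an $S$ contains a unit vector supported on the $e$-coordinates.

Hence $\psi+\zeta\le1/(2Q)$ throughout, and $\chi\le\omega$. At termination, the output $(WJ,\vartheta)$ is within $R(\psi+\zeta)\le\omega$ of $\theta^c$. The stopping rule gives $\|\nabla F_0(\theta^c)\|\le2\omega$ and $\nabla^2F_0(\theta^c)\succeq-2\omega I$. □

## E PROOF OF THEOREM 5.4

Since $r$ is bounded with invertible covariance, the Paley–Zygmund inequality gives $c_r>0$ such that
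$$\mathbb P\big(\|A_0r+\xi_0\|\ge c_r\|(A_0,\xi_0)\|\big)\ge c_r\quad\text{for every deterministic }(A_0,\xi_0).\tag{7}$$

*(a) implies (b).* As $s$ is bounded, (7) shows that $(A,\xi)$ is bounded. The label is a function of $r$, so Definition 2.1 holds in law. Apply Theorem 5.1(ii).

*(b) implies (a).* Let $\mathcal M$ be the convex set of laws of $(r,Ar+\xi)$, with $(A,\xi)$ independent of $r$. This set is weakly closed. Indeed, if $(r,A_kr+\xi_k)$ converges in law, then (7) shows that $(A_k,\xi_k)$ is tight, and any subsequential limit represents the limiting law.

Suppose that (a) fails. Bounded Lipschitz functions generate the weak topology on probability measures. The Hahn–Banach theorem therefore gives such a function $\varphi$ and a number $a>0$ with
$$\mathbb E\varphi(r,s)+3a\le\inf_{A_0,\xi_0}\mathbb E\varphi(r,A_0r+\xi_0).$$
Choose a finite net $r_1,\dots,r_k$ of the support of $r$, and let $y$ be the index of the point nearest to $r$. If the net is fine enough, then $|\varphi(r,w)-\varphi(r_y,w)|\le a$ for all $w$.

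Define a head on $\mathbb R^{d_s}$ with $k+1$ classes. At input $w$, it gives class $j\le k$ the probability $\exp(-\varphi(r_j,w)-C_\varphi)$, where $C_\varphi=\|\varphi\|_\infty+\log(2k)$. The remaining probability goes to the last class. This head is continuous, and its cross-entropy loss is $\varphi(r_y,w)+C_\varphi$.

The first layer that outputs $s$ has risk at least $a$ below that of every first layer affine in $r$. For small $\lambda$, its penalty is less than $a$. Hence (b) fails. □
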